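\documentclass[letterpaper, DIV=18]{scrartcl}

\usepackage{amssymb, amsthm, mathtools, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Jm}{J_{\max}}

\begin{document}

\title{\raggedright A Discontinuous Transition in Quantum $p$-Spin Glasses for Every $p\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We show that the mean-field Ising $p$-spin glass in a transversal field has a discontinuous phase transition for every $p\geq3$, as does every finite mixture of such interactions.
At all sufficiently low temperatures, and along any sequence of system sizes for which the pressure converges, two equilibrium values of the imaginary-time self-overlap coexist at some coupling strength. Their distance is bounded below uniformly in the temperature. Moreover, the self-overlap is not self-averaging uniformly in the coupling.
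At zero temperature, a paramagnet with exponentially decaying autocorrelation persists up to a critical coupling. There it either coexists with a phase of positive Edwards-Anderson parameter, or the ground-state energy has a kink.
The proof combines a cavity computation with correlation inequalities for a long-range Ising chain in imaginary time.

\tableofcontents

\section{Setting the stage}

A transversal magnetic field is the simplest way of turning a mean-field spin glass into a quantum system. For strong fields, the result is a paramagnet down to zero temperature. How this paramagnet ends is predicted to depend on the interaction. For the quantum Sherrington-Kirkpatrick (QSK) model, one expects a continuous transition, with a quantum critical point at which the correlation time diverges~\cite{BM80,MH93}. For interactions among $p\geq3$ spins, one expects a first-order transition at low temperatures. This was found by Goldschmidt~\cite{Gol90} for $p=\infty$. For finite $p$ it is supported by $1/p$-expansions, approximate replica calculations and the numerical solution of the spherical model~\cite{DT90,DLRW96,NR98,CGS01}. The prediction underlies a well-known argument against the efficiency of quantum annealing~\cite{JKKM08,BFKSZ13}.

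For $p=\infty$, the quantum random energy model, the phase diagram was established by Manai and Warzel~\cite{MW20}. Its pressure is the limit of those of the $p$-spin models~\cite{KMW25}, but this does not determine the order of the transition at any finite $p$. For even mixtures, Manai and Warzel~\cite{MW25} derived a Parisi formula, completing the approach of~\cite{AB20}. In contrast to the classical formula, it contains an outer supremum over the self-overlap, that is, over the autocorrelation of the spins in imaginary time. They conjectured that the self-overlap is self-averaging, which would make this supremum dispensable. Self-averaging has been proved for self-overlap corrected models~\cite{MW25,MW26a} and for the QSK in a strong field~\cite{MW26b}.

This paper shows that, in the absence of pair interactions, the self-overlap jumps at low temperatures. No largeness of $p$ is assumed. The main difficulty is a competing scenario. The self-consistency equation of the paramagnet formally admits solutions decaying like $t^{-2/p}$ (see~\cite{AH21} for the spherical model), through which a continuous transition might pass. We prove that the paramagnetic branch never reaches such a solution.

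The results are stated in Section~\ref{sec:main}. The rest of this section introduces the models, the self-overlap and the single-spin problem to which they will be reduced.

\subsection{Models and assumptions}

On $\bigotimes_{j=1}^N\mathbb{C}^2$, with Pauli matrices $S_j^x,S_j^z$, we consider
\begin{equation}\label{eq:H}
H_N \coloneqq -J\,U(S_1^z,\dots,S_N^z)-\sum_{j=1}^N S_j^x ,\qquad
U(v)\coloneqq\sum_{k}\sqrt{\frac{c_k\,k!}{N^{k-1}}}\sum_{j_1<\dots<j_k}g_{j_1,\dots,j_k}\,v_{j_1}\cdots v_{j_k},
\end{equation}
where the $g_{j_1,\dots,j_k}$ are independent standard Gaussian variables. The transversal field is the unit of energy, so strong fields correspond to small couplings $J\geq0$. There is no longitudinal field. The following is assumed throughout.

\begin{assumption}\label{ass}
The function $\zeta(x)\coloneqq\sum_{k\geq p}c_kx^k$ is a polynomial with $c_k\geq0$ and $\zeta(1)=1$. Its lowest degree $p$, for which $c_p>0$, is at least three.
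\end{assumption}

Odd degrees are allowed. Uniformly in $v,v'\in[-1,1]^N$,
\begin{equation}\label{eq:cov}
\E[U(v)U(v')]=N\zeta(v\cdot v'/N)+O(1),\qquad \E[\partial_NU(v)\,\partial_NU(v')]=\zeta'(v\cdot v'/N)+O(1/N).
\end{equation}
By the standard net bound on the injective norm of a Gaussian tensor, there are random variables $M_N$ with $\sup_N\E[M_N^2]<\infty$ such that
\begin{equation}\label{eq:tensor}
|U(v)|+|v\cdot\nabla U(v)|\leq M_N\,N\,\big(|v|^2/N\big)^{p/2}\qquad\text{for all } v\in[-1,1]^N .
\end{equation}
We set $C_\zeta\coloneqq\sup_N\E[M_N]$ and $e_N(J)\coloneqq-N^{-1}\E[\min\operatorname{spec}H_N]$.

\subsection{Functional integral and self-overlap}

Let $\T=\R/\beta\mathbb{Z}$, where $\beta$ is the inverse temperature. Let $\nu_1$ be the law of a path $\xi:\T\to\{-1,1\}$ which starts from a uniform sign and flips at the points of a Poisson process of intensity one, conditioned to have an even number of points. For $\bxi=(\xi_1,\dots,\xi_N)$, the self-overlap is the kernel $r_N(s,t)\coloneqq\bxi(s)\cdot\bxi(t)/N$. We couple it to a symmetric kernel $x\in L^2(\T^2)$:
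\begin{equation}\label{eq:Z}
Z_N(J,x)\coloneqq\int\exp\Big(J\int_\T U(\bxi(t))\,dt+\frac N2\iint_{\T^2}x\,r_N\Big)\nu_1^{\otimes N}(d\bxi),\qquad
\Phi_N(\beta,J,x)\coloneqq\frac1N\,\E[\ln Z_N(J,x)] .
\end{equation}
Then $\operatorname{Tr}e^{-\beta H_N}=(2\cosh\beta)^NZ_N(J,0)$, see e.g.~\cite{MW25}. In particular,
\begin{equation}\label{eq:T0}
\big|1+\beta^{-1}\Phi_N(\beta,J,0)-e_N(J)\big|\leq\beta^{-1}\ln2 .
\end{equation}
The Gibbs average belonging to~\eqref{eq:Z}, as well as its replicas, is denoted by $\langle\cdot\rangle_{J,x}$ or $\langle\cdot\rangle$.

The functions $\Phi_N(\beta,\cdot,\cdot)$ are convex and uniformly Lipschitz. Every sequence of system sizes therefore has a subsequence along which they converge pointwise to a limit $\Phi$. We call such a subsequence \emph{admissible} for $\beta$. Given one, a continuous even function $G$ on $\T$ is an \emph{equilibrium self-overlap} at $(\beta,J)$ if it is tangent to the pressure:
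\begin{equation}\label{eq:tangent}
\Phi(\beta,J,x)\geq\Phi(\beta,J,0)+\frac12\iint_{\T^2}x(s,t)\,G(s-t)\,ds\,dt\qquad\text{for all }x .
\end{equation}
This is the usual notion of a phase in statistical mechanics, and a first-order transition is a point at which the tangent is not unique.

To compare different temperatures, we identify $G$ with the function $t\mapsto G(\min\{|t|,\beta/2\})$ on $\R$. Locally uniform convergence is measured by
\[
d(G,\widetilde G)\coloneqq\sup_{t\geq0}e^{-t}|G(t)-\widetilde G(t)| .
\]

\subsection{Single-spin model}\label{sec:single}

From now on, a \emph{kernel} is an even integrable function $K\geq0$. On $[-L,L]$, consider a path with uniform initial sign that flips at rate one, and weight it by $\exp(\frac12\iint K(s-t)\xi(s)\xi(t)\,ds\,dt)$. This is a continuum limit of ferromagnetic Ising chains. Its two-point function $\cG_{K,L}(t)=\langle\xi(0)\xi(t)\rangle_{K,L}$ increases with $K$ and $L$ by Griffiths' inequalities. We write $\langle\cdot\rangle_K$ and $\cG_K$ for the limits $L\to\infty$. In particular, $\cG_K(t)\geq\cG_0(t)=e^{-2|t|}$. The analogous measure on $\T$ with the additional weight $\exp(h\int\xi)$ is denoted by $\langle\cdot\rangle^\T_{K,h}$.

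We call $K$ \emph{subcritical} if $\chi_K\coloneqq\int_\R\cG_K<\infty$. With $\kappa(t)\coloneqq\int_t^\infty K$, let
\begin{equation}\label{eq:phi}
\varphi_K(L)\coloneqq2\,\cG_{K,L}(L)+2\int_0^L\cG_{K,L}(s)\big[\kappa(L-s)+\kappa(L+s)\big]ds .
\end{equation}
For subcritical $K$, the response of $\cG_K$ to a change of $K$ is the integral operator on $(0,\infty)$ given by
\[
V_K(t,t')\coloneqq\int_\R\big\langle\xi(0)\xi(t)\,;\,\xi(a)\xi(a+t')\big\rangle_K\,da=V_K(t',t),
\]
where the semicolon denotes the covariance. We also set $B_K\coloneqq\cG_K*\cG_K$.

\begin{proposition}\label{prop:single}
\begin{enumerate}
\item A kernel $K$ is subcritical if and only if $\varphi_K(L)<1$ for some $L$. The subcritical kernels form an $L^1$-open set of kernels, on which $\chi_K$ is locally bounded. If $K$ is subcritical and compactly supported, then $\cG_K$ decays exponentially.
\item Let $K_n$ be kernels on tori of lengths $\beta_n\to\infty$. Suppose that, extended by zero outside $[-\beta_n/2,\beta_n/2]$, they converge in $L^1$ to a subcritical $K$. Then $\langle\xi(0)\xi(t)\rangle^\T_{K_n,0}\to\cG_K(t)$. The integrals of these functions over the torus are eventually bounded by a constant depending only on $K$.
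\item For fixed $t,t'$, the map $K\mapsto V_K(t,t')$ is $L^1$-continuous on the subcritical kernels, and
\begin{equation}\label{eq:Leb}
0\leq V_K(t,t')\leq B_K(t-t')+B_K(t+t')\leq2\chi_K .
\end{equation}
If $K_\lambda=(1-\lambda)K_0+\lambda K_1$ is subcritical for all $\lambda\in[0,1]$, then
\begin{equation}\label{eq:diff}
\cG_{K_1}-\cG_{K_0}=\overline V\,(K_1-K_0),\qquad\overline V\coloneqq\int_0^1V_{K_\lambda}\,d\lambda .
\end{equation}
\item If $K$ is subcritical and non-increasing on $[0,\infty)$, then for almost all $t>0$ and all $t'\geq0$:
\begin{equation}\label{eq:AG}
B_K(t-t')+B_K(t+t')\leq V_K(t,t')+\psi_K(t)\,B_K(t'),\qquad\psi_K(t)\coloneqq2\,\cG_K(t)+20\,(V_KK)(t)-8t\,\cG_K'(t).
\end{equation}
\end{enumerate}
\end{proposition}

These are consequences of classical correlation inequalities. The proof is in Appendix~\ref{app:corr}.

\section{Main results}\label{sec:main}

\subsection{Discontinuity of the self-overlap}

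\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are $\beta_0,\delta,\Jm\in(0,\infty)$, depending only on $\zeta$, such that for all $\beta\geq\beta_0$:
\begin{enumerate}
\item Along every admissible sequence there is a coupling $J\in(0,\Jm]$ with two equilibrium self-overlaps $G,\widetilde G$ satisfying $d(G,\widetilde G)\geq\delta$.
\item The self-overlap is not self-averaging uniformly in the coupling:
\begin{equation}\label{eq:nonSA}
\liminf_{N\to\infty}\ \sup_{0\leq J\leq\Jm}\E\Big\langle\big\|r_N-\E\langle r_N\rangle_{J,0}\big\|_{L^2(\T^2)}\Big\rangle_{J,0}>0 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We add two comments.\\

\noindent\textbf{Relation to the Parisi formula:}~~For the self-overlap corrected models, the pressure is differentiable in $x$ at all parameters~\cite{MW25}. Theorem~\ref{thm:main} shows that this is lost once the correction is removed, which is the step producing the outer supremum in the quantum Parisi formula. The second part rules out a version of the self-averaging conjecture that is locally uniform in the coupling. It does not rule out concentration at each fixed $J$, since at coexistence one phase may prevail by a subextensive margin.\\

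\noindent\textbf{QSK:}~~The theorem says nothing about models with pair interactions, and it is expected to be false for the QSK.

\subsection{Structure of the transition and conjectures}

Fix a sequence of system sizes which is admissible for all $\beta\in\mathbb{N}$. Along it, $e(J)\coloneqq\lim e_N(J)$ exists by~\eqref{eq:T0}. A \emph{ground-state self-overlap} at $J$ is a locally uniform limit $G$ of equilibrium self-overlaps at $(\beta_n,J_n)$, with $\beta_n\to\infty$ and $J_n\to J$. We refer to $G(\infty)=\lim_{t\to\infty}G(t)$ as its Edwards-Anderson parameter, and to $\int_\R G$ as its local susceptibility.

\begin{theorem}\label{thm:ground}
Under Assumption~\ref{ass}, and along any such sequence, there is $J_c\in(0,\infty)$ with the following properties.
\begin{enumerate}
\item For every $J\in[0,J_c]$ there is an exponentially decaying ground-state self-overlap $G_J$ which solves
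\begin{equation}\label{eq:BM}
G=\cG_{J^2\zeta'(G)} ,
\end{equation}
and $\sup_{J\leq J_c}\int_\R G_J<\infty$.
\item At $J_c$ there is a second ground-state self-overlap $\widetilde G\neq G_{J_c}$. Either $\widetilde G(\infty)>0$, or else $\widetilde G\geq G_{J_c}$ and $e$ is not differentiable at $J_c$.
\end{enumerate}
\end{theorem}

Equation~\eqref{eq:BM} is the $p$-spin version of the Bray-Moore equation~\cite{BM80,Gol90}. The paramagnet thus meets a second phase before its local susceptibility can diverge.

The physics literature predicts more: there should be a single transition at low temperatures, at which both the Edwards-Anderson parameter and the interaction energy jump. We prove only the alternative in Theorem~\ref{thm:ground}. We also do not prove that the couplings in the two theorems are unique, or that the first converges to the second as $\beta\to\infty$.

The proofs proceed by contradiction. Section~\ref{sec:cavity} shows that phases close to a paramagnet solve~\eqref{eq:BM}. This equation is monotone, so a branch without jumps consists of minimal solutions, and these are linearly stable. This part of the argument is modelled on the theory of minimal solutions of semilinear elliptic equations~\cite{CR75}. Section~\ref{sec:branch} then shows that such a branch cannot end in a critical solution. For $p\in\{3,4\}$, stability is incompatible with criticality. For $p\geq5$, a product state has lower energy while the branch is still dominated by an explicit exponential. On the other hand, there is no paramagnet at large $J$.

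\section{Approximation results}\label{sec:cavity}

Fix $\beta$ and an admissible sequence. Let $G\geq0$ be an even continuous function on $\T$ which is convex on $[0,\beta]$. For $J\geq0$ and $0<L\leq\beta/2$, put
\[
q\coloneqq G(\beta/2),\quad K\coloneqq J^2\big(\zeta'(G)-\zeta'(q)\big)\geq0,\quad G^{(L)}(t)\coloneqq\frac1{2L}\int_{t-L}^{t+L}G,\quad g(L)\coloneqq G^{(L)}(0),\quad\bar q\coloneqq g(\beta/2).
\]
We call $(J,G)$ a \emph{cavity solution} if there are a probability measure $\mu$ on $\R$ and a subgradient $u$ of $\beta^{-1}\Phi(\beta,\cdot,0)$ at $J$ such that for all $t$ and $L$:
\begin{align}
&G(t)=\int\langle\xi(0)\xi(t)\rangle^\T_{K,h}\,\mu(dh),\label{eq:C1}\\
&\int h\,\langle\xi(0)\rangle^\T_{K,h}\,\mu(dh)+J^2\int_\T\big(\zeta'(G^{(L)})-\zeta'(q)\big)\,G^{(L)}\leq C_\zeta\,J\,g(L)^{p/2},\label{eq:C2}\\
&\Big|u-J\int_\T\big(\zeta(G)-\zeta(q)\big)\Big|\leq2C_\zeta\,\bar q^{\,p/2}.\label{eq:C3}
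\end{align}
Both terms on the left of~\eqref{eq:C2} are non-negative. By~\eqref{eq:C1} and Griffiths' inequalities, $G(t)\geq e^{-2|t|}$, so $G$ is $2$-Lipschitz by convexity. Any replica symmetry breaking is hidden in the law $\mu$ of the static field, about which we need nothing beyond~\eqref{eq:C2}.

\begin{proposition}\label{prop:cavity}
\begin{enumerate}
\item If $J_N\to J$ and $r_N(s,t)\to G(s-t)$ in probability under $\E\langle\cdot\rangle_{J_N,0}$ for all $s,t$, then $(J,G)$ is a cavity solution.
\item For every $J\geq0$ there is an equilibrium self-overlap $G$ such that $(J,G)$ is a cavity solution.
\end{enumerate}
\end{proposition}

The proof occupies the next two subsections. There, $J$ ranges over a bounded set and constants do not depend on $N$.

\subsection{Reflection positivity}

For $k\in\mathbb{N}_0$ and $t\in[0,\beta]$, let $D_k(t)\coloneqq\cosh(k(t-\beta/2))/\cosh(k\beta/2)$. These functions span a dense subspace of the even continuous functions on $\T$. A \emph{bath} is a function $x=\sum_k\varepsilon_kD_k$ with summable $\varepsilon_k\geq0$, inserted in~\eqref{eq:Z} as $x(s-t)$. The case $x=0$ is included.

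Each $D_k$ is the covariance of a Gaussian process with the two-sided Markov property on $\T$~\cite{KL81}. A bath arises by integrating out independent such processes $\phi_{j,k}$ against the weight $\exp(\sum_{j,k}\sqrt{\varepsilon_k}\int\phi_{j,k}\,\xi_j)$. Given the values of $(\bxi,\phi)$ at the times $0$ and $\beta/2$, the paths on the two halves of $\T$ are independent, and their laws are mirror images of each other. Hence, for every realisation of $U$,
\begin{equation}\label{eq:RP}
\langle F\cdot\theta F\rangle\geq0
\end{equation}
for real functionals $F$ of the paths on $[0,\beta/2]$, where $\theta$ is the reflection $t\mapsto-t$. The same holds for any number of replicas.

\begin{lemma}\label{lem:RP}
For every bath:
\begin{enumerate}
\item The function $t\mapsto\langle r_N(0,t)\rangle$ is non-negative and convex on $[0,\beta]$, and $\E\langle|r_N(s,t)-r_N(s',t)|\rangle\leq C|s-s'|$.
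\item With $R_{\ell\ell'}\coloneqq\bxi^{\ell}(0)\cdot\bxi^{\ell'}(0)/N$ for replicas $\ell\neq\ell'$, one has $\E\langle(\bxi^1(s)\cdot\bxi^2(t)/N-R_{12})^2\rangle\leq C/N$.
\item If $\varepsilon_k>0$, then $\Psi_k(s)\coloneqq\int_\T D_k(t)\,r_N(s,s+t)\,dt$ satisfies $\E\langle(\Psi_k(s)-\Psi_k(0))^2\rangle\leq C_k/N$.
\end{enumerate}
\end{lemma}

The second item is in the spirit of the Falk-Bruch inequality~\cite{FB69}. For the self-overlap corrected QSK, the time independence of the Parisi order parameter was shown in~\cite{MW26a}.

\begin{proof}
Let $\mathsf N$ be the total number of jumps. By~\eqref{eq:tensor}, the entropy of the Gibbs measure relative to $\nu_1^{\otimes N}$ is at most $C(1+M_N)N$. The entropy inequality thus gives $\E\langle\mathsf N\rangle\leq CN$. By stationarity, this proves the continuity estimate in~1.

Let $A_t$ be a function of $(\bxi(t),\phi(t))$ and $f(t)\coloneqq\langle A_0A_t\rangle$. By~\eqref{eq:RP}, the kernel $f(s+t)=\langle A_sA_{-t}\rangle$ is positive semidefinite on $[0,\beta/2]^2$. If $f$ is continuous, it is therefore non-negative and convex on $[0,\beta]$. This completes~1, and it yields
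\begin{equation}\label{eq:FB}
f(0)-f(t)\leq-t\,f'(0+).
\end{equation}

2.~Take $A_t=a\cdot\bxi(t)/N$ with $a\in\{-1,1\}^N$. Each jump changes $A$ by $2/N$, so $-2f'(0+)=\lim_{t\downarrow0}t^{-1}\langle(A_t-A_0)^2\rangle=4\langle\mathsf N\rangle/(\beta N^2)$. We apply~\eqref{eq:FB} to each replica in turn, with $a$ taken from the other one.

3.~Take $A_t=N^{-1}\sum_j\phi_{j,k}(t)\xi_j(t)$. Given $\bxi$, the $\phi_{j,k}$ are independent Gaussian processes with means $\sqrt{\varepsilon_k}\,D_k*\xi_j$ and covariance $D_k$. Therefore
\[
f(t)=\varepsilon_k\langle\Psi_k(0)\Psi_k(t)\rangle+N^{-1}D_k(t)\langle r_N(0,t)\rangle .
\]
The process $\Psi_k$ is Lipschitz between the jumps of $\bxi$, and each jump changes it by $O(1/N)$. Hence $-\E f'(0+)\leq C_k/N$, and~\eqref{eq:FB} proves the claim.
\end{proof}

A weak generic bath therefore selects a single, stationary self-overlap.

\begin{lemma}\label{lem:select}
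For every $J$ there are baths $x$ with arbitrarily small $\|x\|_\infty$ for which $r_N(s,t)$ converges in probability under $\E\langle\cdot\rangle_{J,x}$, for all $s,t$, to a deterministic function $G(s-t)$.
\end{lemma}

\begin{proof}
Pick the $\varepsilon_k$ independently and uniformly in $(0,2^{-k}\tau)$, with $\tau>0$ small. By convexity and Fubini's theorem, almost surely all partial derivatives $\partial\Phi/\partial\varepsilon_k$ exist. Fix such a bath. Together with the Gaussian concentration of $\ln Z_N$, differentiability implies in the usual way that each $\int_\T\Psi_k(s)\,ds$ converges in probability to a constant. The equicontinuous even functions $\E\langle r_N(0,\cdot)\rangle$ then converge uniformly to some $G$.

Let $\rho_N(s,t)\coloneqq r_N(s,s+t)-G(t)$. All limits below are in probability. By Lemma~\ref{lem:RP}.3, $\int D_k(t)\rho_N(s,t)\,dt\to0$ for all $s$ and $k$. By density and the continuity estimate in Lemma~\ref{lem:RP}.1,
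\[
\rho_N(s,t)+\rho_N(s-t,t)=\rho_N(s,t)+\rho_N(s,-t)\to0\qquad\text{for all }s,t .
\]
If $t/\beta$ is irrational, then $1+e^{2\pi int/\beta}\neq0$ for all $n\in\mathbb{Z}$, so every Fourier coefficient of $\rho_N(\cdot,t)$ tends to zero. The continuity estimate now gives $\rho_N(s,t)\to0$ for all $s,t$.
\end{proof}

\subsection{Cavity computation}

\begin{lemma}\label{lem:cavity}
Let $x$ be a bath and $J_N\to J$, and suppose that $r_N(s,t)\to G(s-t)$ in probability under $\E\langle\cdot\rangle_{J_N,x}$ for all $s,t$. Then~\eqref{eq:C1}--\eqref{eq:C3} hold with $\langle\cdot\rangle^\T_{K+x,h}$ and $\Phi(\beta,\cdot,x)$ in place of $\langle\cdot\rangle^\T_{K,h}$ and $\Phi(\beta,\cdot,0)$. The measure $\mu$ has density at most $\exp(\beta|h|+\beta^2J^2\zeta'(1))$ with respect to the centred Gaussian law of variance $J^2\zeta'(q)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:RP}, $G$ is non-negative and convex. We adapt the classical cavity method~\cite{Pan13}.

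\emph{Removing a spin.} Write $U(v)=U^\circ(v)+v_N\,y(v)$, where $U^\circ$ and $y=\partial_NU$ are independent and do not depend on $v_N$. Let $\langle\cdot\rangle^\circ$ be the Gibbs average of the first $N-1$ paths with interaction $U^\circ$. Let $\widetilde\nu$ be the normalised single-spin measure including the bath, and let $[f]$ denote the mean of a path $f$ over $[-L,L]$. For $F$ one of
\[
1,\qquad\xi_N(0)\xi_N(t),\qquad J_N\,[\xi_N]\,y([\bxi]),
\]
set $z_F\coloneqq\int F\exp(J_N\int y(\bxi(s))\xi_N(s)\,ds)\,\widetilde\nu(d\xi_N)$. Then $\langle F\rangle=\langle z_F\rangle^\circ/\langle z_1\rangle^\circ$. By symmetry $z_1\geq1$, and all moments of $z_F$ are bounded.

For an event $A$ concerning the first $N-1$ paths, $\langle1_A\rangle^\circ\leq\langle1_A\rangle\langle z_1\rangle^\circ$. So the self-overlap converges to $G$ under $\E\langle\cdot\rangle^\circ$ as well. Lemma~\ref{lem:RP} also applies to this measure. Replacing the denominator by an empirical mean over $n$ replicas gives, uniformly in $N$,
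\begin{equation}\label{eq:replica}
\E\langle F\rangle=\E\big\langle z_F^{1}\,w_n\big\rangle^\circ+O(n^{-1/2}),\qquad w_n\coloneqq\Big(\frac1n\sum_{\ell=2}^{n+1}z_1^{\ell}\Big)^{-1}\in(0,1].
\end{equation}

\emph{Splitting the cavity field.} Let $Q$ be the $(n+1)\times(n+1)$ matrix with off-diagonal entries $R_{\ell\ell'}$ and diagonal entries $q$. Along a subsequence it converges in law, for every $n$. The limit is positive semidefinite. To see this, let $(a_\ell)$ be a unit eigenvector for the lowest eigenvalue of $Q$, chosen as a function of the configurations at time zero. Apply~\eqref{eq:RP} to $\sum_\ell a_\ell\xi_j^\ell(\beta/4)$ and average over $j$. By Lemma~\ref{lem:RP}.2, the result equals the mean of the lowest eigenvalue up to $o(1)$. The same argument applies with the indicator that this eigenvalue is negative inserted. So its negative part tends to zero.

Now fix the replicas. By Gaussian interpolation, the average of $z_F^1w_n$ over $y$ is a Lipschitz function of the covariances of the variables $y(\bxi^\ell(s))$ and $y([\bxi^1])$, with respect to the $L^1$-norm in the time variables. By~\eqref{eq:cov} and Lemma~\ref{lem:RP}.2, as $N\to\infty$ we may therefore substitute
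\[
J_N\,y(\bxi^\ell(s))\ \longrightarrow\ h^\ell+\eta^\ell(s),\qquad J_N\,y([\bxi^1])\ \longrightarrow\ h^1+\eta^* .
\]
Here $(h^\ell)$ is Gaussian given $Q$, with covariance $J^2\zeta'(Q_{\ell\ell'})$. The Gaussian families $(\eta^1,\eta^*),\eta^2,\eta^3,\dots$ are independent of each other and of $(Q,h)$, with
\[
\E[\eta^\ell(s)\eta^\ell(s')]=K(s-s'),\qquad\E[\eta^*\eta^1(s)]=J^2\big(\zeta'(G^{(L)}(s))-\zeta'(q)\big),\qquad \E[(\eta^*)^2]=J^2\big(\zeta'([G^{(L)}])-\zeta'(q)\big).
\]
These are valid covariances by Schur's product theorem. Indeed, $\zeta'(q+\cdot)-\zeta'(q)$ has non-negative coefficients, and $G-q$ is positive definite because $G$ is and $\bar q\geq q$.

Since $w_n$ does not involve $(\eta^1,\eta^*)$, these variables can be integrated out. This produces the single-spin measure $\langle\cdot\rangle^\T_{K+x,h}$, mixed over $h$ according to
\[
\mu_n(dh)\coloneqq\E\big[w_n\,1_{h^1\in dh}\big]\int\exp\Big(h\int\xi+\frac12\iint K\xi\xi\Big)\widetilde\nu(d\xi).
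\]
These measures satisfy the asserted density bound. By~\eqref{eq:replica} with $F=1$, any weak limit point $\mu$ is a probability measure.

\emph{The three relations.} The second choice of $F$ gives~\eqref{eq:C1} by the symmetry between sites. For the third choice, Gaussian integration by parts in $\eta^*$ and~\eqref{eq:C1} identify the limit of $\E\langle F\rangle$ with the left side of~\eqref{eq:C2}. By symmetry, $\E\langle F\rangle=J_NN^{-1}\E\langle v\cdot\nabla U(v)\rangle$ with $v=[\bxi]$. Since $|v|^2/N\to[G^{(L)}]\leq g(L)$, the bound~\eqref{eq:tensor} proves~\eqref{eq:C2}.

Finally, let $u$ be a limit point of $\beta^{-1}\partial_J\Phi_N=N^{-1}\E\langle U(\bxi(0))\rangle$. It is a subgradient by convexity. Take $L=\beta/2$ and integrate by parts in the disorder. The two-replica terms cancel by Lemma~\ref{lem:RP}.2, so
\[
N^{-1}\,\E\big\langle U(\bxi(0))-U([\bxi])\big\rangle\to J\int_\T\big(\zeta(G)-\zeta(\bar q)\big).
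\]
By~\eqref{eq:tensor}, the term $U([\bxi])$ contributes at most $C_\zeta\bar q^{\,p/2}$. Moreover, $\zeta'(s)\leq s\zeta''(s)$ and~\eqref{eq:C2} give $J\beta(\zeta(\bar q)-\zeta(q))\leq J\beta\bar q\,(\zeta'(\bar q)-\zeta'(q))\leq C_\zeta\bar q^{\,p/2}$. This proves~\eqref{eq:C3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
The first part is Lemma~\ref{lem:cavity} with $x=0$. For the second, take baths $x\to0$ from Lemma~\ref{lem:select}. The corresponding functions $G$ are $2$-Lipschitz and, being limits of gradients, tangent to $\Phi(\beta,J,\cdot)$ at $x$. The measures $\mu$ have uniformly Gaussian tails. Along a subsequence, \eqref{eq:tangent} and~\eqref{eq:C1}--\eqref{eq:C3} therefore pass to the limit.
\end{proof}

\subsection{Zero-temperature limit}\label{sec:limit}

We first derive bounds that are uniform in $\beta$. Consider a cavity solution with $J>0$. For $|t|\leq L$ one has $G^{(L)}(t)\geq g(L)/2$. If $g(L)\geq4q$, the left side of~\eqref{eq:C2} is thus at least a constant times $J^2Lg(L)^p$. Hence, with $C_0$ depending only on $\zeta$,
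\begin{equation}\label{eq:apriori}
G(L)\leq g(L)\leq\max\big\{4q,\ C_0(JL)^{-2/p}\big\}.
\end{equation}
We fix $\Jm$ so large that $C_0\Jm^{-2/p}<e^{-2}$. For $J\leq\Jm$ and $1\leq L\leq\beta/2$, we claim that
\begin{equation}\label{eq:tail}
\int_L^{\beta/2}K\leq C\,J^{2/p}\big(L^{-1/3}+q^{1/2}\big).
\end{equation}
Let $t_0$ be the first $t\geq L$ with $g(t)\leq4q$, or $t_0=\beta/2$ if there is none. On $[L,t_0)$, the bound~\eqref{eq:apriori} gives $K(t)\leq CJ^{2/p}t^{-2+2/p}$. On $[t_0,\beta/2]$, convexity gives $G^{(t_0)}\geq G\geq q$, so $q\int_{t_0}^{\beta/2}K\leq C_\zeta J(4q)^{p/2}$ by~\eqref{eq:C2}. Since $p\geq3$, this proves~\eqref{eq:tail}.\\

The following setting is used until the end of Section~\ref{sec:branch}. Let $\beta_n\to\infty$. For each $n$, fix an admissible sequence and a set $\Sigma_n$ of cavity solutions with $J\leq\Jm$ which contains at least one for each such $J$. After passing to a subsequence, the closures of the $\Sigma_n$ converge in the Hausdorff metric to a compact set $\Sigma$. We may also assume that $1+\beta_n^{-1}\Phi(\beta_n,\cdot,0)$ converges to a convex function $e$. By~\eqref{eq:T0}, $e(0)=1$ and $e\geq\liminf_Ne_N$.

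The fibres $\Sigma(J)\coloneqq\{G:(J,G)\in\Sigma\}$ are non-empty. Their elements are convex and non-increasing on $[0,\infty)$, with $e^{-2|t|}\leq G(t)\leq1$. We call $(J,G)\in\Sigma$ \emph{paramagnetic} if $G$ is integrable. To any $(J,G)\in\Sigma$ we associate
\[
K\coloneqq J^2\zeta'(G),\qquad W\coloneqq J^2\zeta''(G).
\]

\begin{lemma}\label{lem:limit}
Let $(J,G)\in\Sigma$.
\begin{enumerate}
\item If $J>0$ and $G(\infty)=0$, then $G(t)\leq C_0(J|t|)^{-2/p}$ and $\cG_K\leq G$, and $J\int_\R\zeta(G)$ is a subgradient of $e$ at $J$. In particular, $\Sigma(\Jm)$ contains no paramagnetic element.
\item The point $(J,G)$ is paramagnetic if and only if $K$ is a subcritical kernel. In this case $G=\cG_K$, and $G$ decays exponentially. In particular, $\Sigma(0)=\{e^{-2|t|}\}$.
\item The paramagnetic points form an open subset of $\Sigma$. On it, $G$ varies continuously in $L^1\cap L^\infty$, and $K,W$ vary continuously in $L^1$.
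\end{enumerate}
\end{lemma}

\begin{proof}
Let $(J_n,G_n)\in\Sigma_n$ converge to $(J,G)$, possibly along a subsequence, and let $K_n,q_n,\bar q_n,\mu_n$ be the associated quantities. Then $\limsup q_n\leq\limsup\bar q_n\leq G(\infty)$. If $G(\infty)=0$ or $J=0$, the bound~\eqref{eq:tail} shows that $K_n\to K$ in $L^1$.

1.~The decay follows from~\eqref{eq:apriori}. By~\eqref{eq:C1} and Griffiths' inequalities, $G_n\geq\cG_{K_n,L}$ for fixed $L$ and large $n$, whence $G\geq\cG_K$. The subgradient is obtained from~\eqref{eq:C3}, since $0\leq\zeta(G_n)-\zeta(q_n)\leq K_n/J_n^2$. At $\Jm$, the decay bound contradicts $G(1)\geq e^{-2}$.

2.~If $G$ is integrable, then $K$ is subcritical by~1. Conversely, let $K$ be subcritical. Being integrable, it forces $G(\infty)=0$ or $J=0$. Put $G_n^0(t)\coloneqq\langle\xi(0)\xi(t)\rangle^\T_{K_n,0}$. By Proposition~\ref{prop:single}, $G_n^0\to\cG_K$, and $\int_\T G_n^0\leq\chi_0$ for large $n$, where $\chi_0$ depends only on $K$. The GHS inequality~\eqref{eq:GHS} and~\eqref{eq:C2} give
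\begin{equation}\label{eq:nofield}
0\leq G_n-G_n^0\leq\int\big(\langle\xi(0)\rangle^\T_{K_n,h}\big)^2\mu_n(dh)\leq\chi_0\,C_\zeta\,J_n\,\bar q_n^{\,p/2}\to0 .
\end{equation}
Hence $G=\cG_K$.

For the exponential decay, let $K^R\coloneqq K1_{[-R,R]}$, so that $K-K^R\leq CG(R)\,G$. By~\eqref{eq:Leb} and~\eqref{eq:diff},
\[
G\leq\cG_{K^R}+CG(R)\,G*G*G .
\]
Fix $R$ with $CG(R)(3\chi_K)^3<\chi_K$. For $\tau>0$ let $a(m)\coloneqq\int e^{m\min\{|t|,\tau\}}G(t)\,dt$. Since $\cG_{K^R}$ decays exponentially, there is $m_0>0$, independent of $\tau$, such that $a\leq2\chi_K+CG(R)a^3$ on $[0,m_0]$. As $a$ is continuous and $a(0)=\chi_K$, it stays below $3\chi_K$. Now let $\tau\to\infty$.

3.~Averaging~\eqref{eq:nofield} over the torus yields $\bar q_n\leq\chi_0/\beta_n+C\bar q_n^{\,p/2}$. Since $p>2$ and $\bar q_n\to0$, this implies $\int_\T G_n=\beta_n\bar q_n\leq2\chi_0$ for large $n$. This holds for every approximating sequence. By a diagonal argument, all $(\widetilde J,\widetilde G)\in\Sigma$ near $(J,G)$ thus satisfy $\int\widetilde G\leq3\chi_0$, and hence $\widetilde G(t)\leq C/|t|$. It follows that $\widetilde G\to G$ uniformly and $\widetilde K\to K$ in $L^1$ as $(\widetilde J,\widetilde G)\to(J,G)$. By~\eqref{eq:Leb} and~\eqref{eq:diff}, $\|\widetilde G-G\|_1\leq C\|\widetilde K-K\|_1$. The claim for $W$ follows because $\zeta''(0)=0$.
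\end{proof}

\section{The paramagnetic branch}\label{sec:branch}

\subsection{Comparison and stability}

An even function $\overline G:\R\to[0,1]$ is a \emph{supersolution} at $\overline J$ if $\overline K\coloneqq\overline J^2\zeta'(\overline G)$ is integrable and $\cG_{\overline K}\leq\overline G$.

\begin{lemma}\label{lem:sweep}
For a supersolution $\overline G$ at $\overline J$, the paramagnetic points $(J,G)$ with $J<\overline J$ and $G\leq\overline G$ form an open subset of $\Sigma$.
\end{lemma}

\begin{proof}
Let $(J,G)$ be close to such a point. By Lemma~\ref{lem:limit} it is paramagnetic, $\chi_K$ is bounded, and $\varepsilon\coloneqq\|(G-\overline G)_+\|_\infty$ is small. All monomials of $\zeta'$ have degree $k\geq2$, and $(a+\varepsilon)^k\leq(1+\gamma)a^k+C_\gamma\varepsilon^k$ for $a\geq0$ and every $\gamma>0$. Since $J$ stays away from $\overline J$, we obtain $(K-\overline K)_+\leq C\varepsilon^2$. By~\eqref{eq:Leb} and~\eqref{eq:diff},
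\[
G-\overline G\leq\cG_K-\cG_{\min\{K,\overline K\}}\leq G*(K-\overline K)_+*G\leq C\chi_K^2\,\varepsilon^2 .
\]
Thus $\varepsilon\leq C\varepsilon^2$, which forces $\varepsilon=0$.
\end{proof}

At a paramagnetic point, $T\coloneqq\sqrt W\,V_K\sqrt W$ is a self-adjoint Hilbert-Schmidt operator on $L^2(0,\infty)$ with a non-negative integral kernel. By Proposition~\ref{prop:single}.3 and Lemma~\ref{lem:limit}.3, it depends continuously on the point in Hilbert-Schmidt norm. We call a paramagnetic point \emph{stable} if $\|T\|\leq1$.

\begin{lemma}\label{lem:order}
Every stable point has a neighbourhood in $\Sigma$ with the following properties. Any two of its elements with the same $J$ are pointwise ordered. Any of its elements that is not isolated in its fibre is stable.
\end{lemma}

\begin{proof}
At the stable point, the second eigenvalue of $T$ is less than one. This is trivial if $J=0$. Otherwise, Griffiths' inequality gives
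\[
\langle\xi(0)\xi(t);\xi(a)\xi(a+t')\rangle_K\geq G(a)G(a+t'-t)-G(t)G(t') .
\]
Since $G(t)<1$ for $t>0$, the kernel of $T$ is strictly positive near the diagonal. Its top eigenvalue is thus simple by the Perron-Frobenius theorem.

Let $G\neq\widetilde G$ be nearby elements of one fibre. Then $\widetilde K-K=\overline W(\widetilde G-G)$, where $\overline W\coloneqq J^2\int_0^1\zeta''(G+\lambda(\widetilde G-G))\,d\lambda>0$. By~\eqref{eq:diff}, $f\coloneqq\overline W^{1/2}(\widetilde G-G)$ is an eigenfunction of $\overline T\coloneqq\overline W^{1/2}\,\overline V\,\overline W^{1/2}$ with eigenvalue one. In a small neighbourhood, the second eigenvalue of $\overline T$ is also less than one. So one is its top eigenvalue and is simple. As the kernel is non-negative, $f=\pm|f|$, which proves the ordering. Letting $\widetilde G\to G$ shows that $\|T\|=1$ at a non-isolated $G$.
\end{proof}

\subsection{Cubic and quartic interactions}

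\begin{proposition}\label{prop:34}
Let $p\in\{3,4\}$. Every limit $(J,G)\in\Sigma$ of stable points $(J_n,G_n)$ is paramagnetic and stable.
\end{proposition}

\begin{proof}
We may assume $J>0$. By Lemma~\ref{lem:limit}, $G_n(t),G(t)\leq C|t|^{-2/p}$ and $\cG_K\leq G$. It suffices to show that $K$ is subcritical, since stability then follows by continuity. By~\eqref{eq:phi},
\begin{equation}\label{eq:phibound}
\varphi_K(L)\leq2G(L)+2\int_0^LG(s)\big[\kappa(L-s)+\kappa(L+s)\big]ds .
\end{equation}

Write $B_n,V_n,\psi_n$ for the objects of Subsection~\ref{sec:single} belonging to $K_n=J_n^2\zeta'(G_n)$. Set $\|f\|_n^2\coloneqq\int_0^\infty W_nf^2$. We claim that
\begin{equation}\label{eq:psi}
\sup_n\|\psi_n\|_n<\infty .
\end{equation}
First, $\|G_n\|_n^2\leq C\int G_n^p\leq C$. Second, stability and $K_n\leq W_nG_n$ give $\|V_nK_n\|_n^2\leq\int_0^\infty K_n^2/W_n\leq\|G_n\|_n^2$. Third, $t|G_n'(t)|\leq2G_n(t/2)$ by convexity, so $\|tG_n'\|_n^2\leq8\|G_n\|_n^2$. This proves~\eqref{eq:psi}.

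Let $F_n(t)\coloneqq\int_t^\infty G_n^2$, and define $F$ likewise from $G$. By monotonicity, for $t\geq0$,
\begin{equation}\label{eq:Blower}
B_n(t)=2\int_{t/2}^\infty G_n(s)G_n(s-t)\,ds\geq2F_n(t/2)\geq2F_n(t),\qquad B_n(0)=2F_n(0).
\end{equation}

\noindent\emph{The case $p=4$.} At $t'=0$, the inequality~\eqref{eq:AG} reads $2B_n\leq B_n(0)\psi_n$. Since $W_n\geq cG_n^2$ with $c>0$, we obtain
\[
\tfrac43F_n(0)^3=4\int_0^\infty G_n^2F_n^2\leq C\|B_n\|_n^2\leq CF_n(0)^2 .
\]
So $F_n(0)$ is bounded, and $G\in L^2$ by Fatou's lemma. Monotonicity gives $G(t)=o(t^{-1/2})$, and then $\kappa(t)=o(t^{-1/2})$. By~\eqref{eq:phibound}, $\varphi_K(L)\to0$.\\

\noindent\emph{The case $p=3$.} Let $\gamma_n\coloneqq J_n^2\zeta'''(0)\to\gamma>0$, so that $\gamma_nG_n\leq W_n\leq CG_n$. For $1\leq r<L$, we test~\eqref{eq:AG} with $y\coloneqq\gamma_nG_n1_{[r,L]}$ in both variables. Put $Y\coloneqq\int y$. The decay of $G_n$ gives $B_n(t)\leq Ct^{-1/3}$, and hence $\|B_n1_{[r,\infty)}\|_n\leq Cr^{-1/6}$. By stability, the Cauchy-Schwarz inequality and~\eqref{eq:psi},
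\[
\iint y(t)y(t')\big[B_n(t-t')+B_n(t+t')\big]dt\,dt'\leq\int\frac{y^2}{W_n}+\int y\psi_n\int yB_n\leq Y\big(1+Cr^{-1/6}\big).
\]
We bound the left side from below by~\eqref{eq:Blower}. Under the probability density $y(t)y(t')/Y^2$, the variable $|t-t'|$ has a non-increasing density on $[0,L]$. The mean of $B_n(t-t')$ is therefore at least $2L^{-1}\int_0^LF_n$. Moreover, $B_n(t+t')\geq2F_n(L)$. Letting $n\to\infty$ with Fatou's lemma, we arrive at
\begin{equation}\label{eq:half}
2\gamma\,A(L)\int_r^LG\leq1+Cr^{-1/6},\qquad A(L)\coloneqq F(L)+\frac1L\int_0^LF .
\end{equation}
On the other hand, $K\leq\frac\gamma2(1+CG)G^2$, so that $\kappa(t)\leq\frac\gamma2(1+CG(r))F(t)+\kappa(0)1_{t\leq r}$. We insert this in~\eqref{eq:phibound} and apply Chebyshev's integral inequality to the oppositely ordered functions $G(s)$ and $F(L-s)$. As $L\to\infty$ with $r$ fixed,
\[
\varphi_K(L)\leq\gamma\,\big(1+CG(r)\big)\,A(L)\int_0^LG+o(1).
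\]
If $G$ is integrable, we are done. Otherwise $\int_r^LG\big/\int_0^LG\to1$. Using~\eqref{eq:half} and then $r\to\infty$, we get $\limsup_L\varphi_K(L)\leq\frac12$. In either case $K$ is subcritical.
\end{proof}

\subsection{Interactions of higher degree}

For $p\geq5$, put
\[
\lambda_k\coloneqq\frac{k}{(k-1)^2},\qquad\Lambda\coloneqq\sum_kc_k\lambda_k\leq\frac5{16},\qquad J_-\coloneqq\frac1{1.88\sqrt\Lambda}<J_+\coloneqq\sqrt{\frac{0.284}{\Lambda}},\qquad G_+(t)\coloneqq e^{-m|t|},\quad m\coloneqq1.3 .
\]

\begin{proposition}\label{prop:5}
If $p\geq5$, then $G_+$ is a supersolution at $J_+$, and
\begin{equation}\label{eq:energy}
\liminf_{N\to\infty}e_N(J_-)>1+\frac{J_-^2}2\int_\R\zeta(G_+).
\end{equation}
\end{proposition}

\begin{proof}
The bound~\eqref{eq:energy} is proved in Appendix~\ref{app:energy}. For the first claim, note that $J_+^2\zeta'(G_+)=\sum_k\alpha_k^2e^{-\omega_k|t|}$ with $\alpha_k^2=J_+^2kc_k$ and $\omega_k=(k-1)m\geq4m$. The single-spin measure with this kernel is the Feynman-Kac representation~\cite{Spo89} of the ground state of
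\[
\sum_k\omega_ka_k^*a_k-S^z\sum_k\alpha_k(a_k+a_k^*)-S^x ,
\]
where the $a_k$ are finitely many bosonic annihilation operators. Let $\Pi\coloneqq(-1)^{\sum a_k^*a_k}$. The parity $S^x\Pi$ is conserved, the ground state is even, and $S^z$ reverses the parity. The two-point function is therefore at most $e^{-|t|(E_--E_+)}$, where $E_\pm$ are the lowest eigenvalues in the two sectors.

Up to a common constant, the restrictions to these sectors are unitarily equivalent to $H_0\mp\Pi$, with $H_0=\sum_k\omega_k(a_k-\alpha_k/\omega_k)^*(a_k-\alpha_k/\omega_k)$. The ground state $\Omega$ of $H_0$ is a coherent state with
\[
\varrho\coloneqq\langle\Omega,\Pi\Omega\rangle=\exp\big(-2J_+^2\Lambda/m^2\big)\geq0.714 .
\]
Thus $E_+\leq-\varrho$. Moreover, $H_0+\Pi\geq4m(1-|\Omega\rangle\langle\Omega|)+\Pi$. The latter operator leaves the span of $\Omega$ and $\Pi\Omega$ invariant. There its lowest eigenvalue is $2m-\sqrt{4m^2-4m\varrho+1}$, and on the orthogonal complement it is at least $4m-1$. Consequently,
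\[
E_--E_+\geq0.714+2.6-\sqrt{4.0472}>1.3=m .\qedhere
\]
\end{proof}

\subsection{End point of the branch}

\begin{proposition}\label{prop:branch}
Let $J_1\in[0,\Jm]$, and suppose that all fibres $\Sigma(J)$ with $J<J_1$ are connected and consist of paramagnetic elements. Then $\Sigma(J_1)$ contains a stable element $G_1$ such that:
\begin{enumerate}
\item $G\leq G_1$ for all $G\in\Sigma(J)$ with $J<J_1$,
\item $G_1\leq\widetilde G$ for all $\widetilde G\in\Sigma(J_1)$ with $\widetilde G(\infty)=0$,
\item if $p\geq5$, then $J_1<J_+$ and $G_1\leq G_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
The case $J_1=0$ is trivial. For $J<J_1$, the part of $\Sigma$ over $[0,J]$ is compact with connected fibres, and hence connected. It contains $(0,e^{-2|t|})$, which lies below every supersolution. Since lying below $\overline G$ is a closed condition, Lemma~\ref{lem:sweep} implies:
\begin{equation}\label{eq:minimal}
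G\leq\overline G\qquad\text{for all }G\in\Sigma(J)\text{ with }J<J_1\text{ and all supersolutions }\overline G\text{ at any }\overline J>J .
\end{equation}
Choose $G_J\in\Sigma(J)$ for each $J<J_1$. By~\eqref{eq:minimal} this family is increasing. Its limit $G_1$ as $J\uparrow J_1$ belongs to $\Sigma(J_1)$ and satisfies~1. It satisfies~2 by Lemma~\ref{lem:limit}.1.

Next, $G_J$ is stable at every $J>0$ at which $\int G_J$ is continuous, hence for all but countably many $J$. Indeed, for $J<J'<J_1$ the function $k\coloneqq K_{J'}-K_J$ is strictly positive. By the convexity of $\zeta'$ and~\eqref{eq:diff},
\[
k\geq W_J\,(G_{J'}-G_J)=W_J\,\overline Vk .
\]
Schur's test gives $\|\sqrt{W_J}\,\overline V\sqrt{W_J}\|\leq1$, and we let $J'\downarrow J$.

If $p\leq4$, Proposition~\ref{prop:34} now shows that $G_1$ is stable. Let $p\geq5$. By~\eqref{eq:minimal} and Lemma~\ref{lem:limit}.1, the function $e$ has a subgradient of size at most $J\int\zeta(G_+)$ at every $0<J<\min\{J_1,J_+\}$. If $J_1\geq J_-$, integrating from $e(0)=1$ contradicts~\eqref{eq:energy}. So $J_1<J_-$ and $G_1\leq G_+$. Thus $G_1$ is paramagnetic, and it is stable by continuity.
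\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:disconnected}
Every set $\Sigma$ as in Subsection~\ref{sec:limit} has a disconnected fibre.
\end{lemma}

\begin{proof}
Suppose all fibres are connected. By Lemma~\ref{lem:limit}, the non-paramagnetic points form a non-empty compact set. Let $J_1$ be the smallest coupling occurring in it, and let $G_1$ be given by Proposition~\ref{prop:branch}.

If $p\leq4$, the stable elements of $\Sigma(J_1)$ form a closed set by Proposition~\ref{prop:34}. This set is also open in the fibre by Lemma~\ref{lem:order}, because a connected fibre is either a single point or has no isolated points. If $p\geq5$, the elements of $\Sigma(J_1)$ below $G_+$ form a closed set, which is open in the fibre by Lemma~\ref{lem:sweep}. In both cases the set contains $G_1$ and hence is the entire fibre. So all elements of $\Sigma(J_1)$ are paramagnetic, contrary to the choice of $J_1$.
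\end{proof}

\begin{lemma}\label{lem:topology}
Let $X$ be a compact metric space, and let compact sets $\Gamma_n\subset[0,\Jm]\times X$ converge to $\Gamma$ in the Hausdorff metric. Suppose that each fibre of $\Gamma_n$ is non-empty and either connected or of diameter at most $1/n$. Then all fibres of $\Gamma$ are connected.
\end{lemma}

\begin{proof}
Suppose $\Gamma(J)$ is the union of two non-empty compact sets at distance $3\rho>0$, and let $A,A'$ be their closed $\rho$-neighbourhoods. There is an interval $I$, relatively open and containing $J$, such that for large $n$ all fibres of $\Gamma_n$ over $I$ lie in $A\cup A'$. For large $n$, each of them lies entirely in $A$ or entirely in $A'$, and both cases occur. This splits $I$ into two disjoint non-empty relatively closed sets, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1.~At $J=0$ the pressure is differentiable in $x$. If the claim fails for all $\beta_0$ and $\delta$, there are thus $\beta_n\to\infty$ and admissible sequences such that, for every $J\leq\Jm$, the equilibrium self-overlaps at $(\beta_n,J)$ form a set of diameter at most $1/n$. Let $\Sigma_n$ be the set of cavity solutions with $J\leq\Jm$ that are equilibrium self-overlaps. Its fibres are non-empty by Proposition~\ref{prop:cavity}.2. Since~\eqref{eq:tangent} is a closed condition, the fibres of its closure have diameter at most $1/n$. By Lemma~\ref{lem:topology}, all fibres of $\Sigma$ are connected. This contradicts Lemma~\ref{lem:disconnected}.

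2.~Suppose that the lower limit in~\eqref{eq:nonSA} vanishes for a sequence $\beta_n\to\infty$. For each $n$, choose an admissible sequence along which the supremum tends to zero. The maps $J\mapsto\E\langle r_N(0,\cdot)\rangle_{J,0}$ are continuous, and take values in a compact set by Lemma~\ref{lem:RP}.1. Along a subsequence, their graphs converge to a set $\Sigma_n$, whose fibres are non-empty and, by Lemma~\ref{lem:topology}, connected.

For every $(J,G)\in\Sigma_n$ there are $J_N\to J$ for which $r_N$ converges in probability to $G(s-t)$ in $L^2(\T^2)$. By Lemma~\ref{lem:RP}.1, it then does so at every $(s,t)$. Hence $\Sigma_n$ consists of cavity solutions by Proposition~\ref{prop:cavity}.1. A second application of Lemma~\ref{lem:topology} again contradicts Lemma~\ref{lem:disconnected}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ground}}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
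Take $\beta_n=n$, and let $\Sigma_n$ be the set of cavity solutions with $J\leq\Jm$ that are equilibrium self-overlaps. Then $\Sigma$ consists of ground-state self-overlaps, and the function $e$ of Subsection~\ref{sec:limit} is $\lim e_N$. Let $J_1$ be the supremum of all $J$ such that every fibre over $[0,J]$ is a single paramagnetic point. Let $G_1$ be given by Proposition~\ref{prop:branch}.

Suppose first that $\Sigma(J_1)$ contains some $\widetilde G\neq G_1$. Then $J_1>0$, and we set $J_c\coloneqq J_1$ and $G_{J_c}\coloneqq G_1$. The fibres over $[0,J_c)$ are dominated by $G_1$. If $\widetilde G(\infty)=0$, then $\widetilde G\geq G_1$.

Suppose next that $\Sigma(J_1)=\{G_1\}$. Then $J_1<\Jm$. By compactness, the fibres over some interval $[J_1,J_1+\varepsilon]$ lie in the neighbourhood of Lemma~\ref{lem:order} and consist of paramagnetic elements with bounded susceptibility. By the definition of $J_1$, one of them, say $\Sigma(J_c)$, has two distinct elements. These are ordered, and we call them $G_{J_c}\leq\widetilde G$.

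In both cases, the first assertion follows from Lemma~\ref{lem:limit}.2. If $\widetilde G(\infty)=0$, then by Lemma~\ref{lem:limit}.1 the numbers $J_c\int\zeta(G_{J_c})<J_c\int\zeta(\widetilde G)$ are both subgradients of $e$ at $J_c$.
\end{proof}

\appendix

\section{Correlation inequalities for the single-spin model}\label{app:corr}

\subsection{Discrete inequalities}

Sample the path on a grid of mesh $\varepsilon$, and integrate $K$ and $h$ over the cells. This gives a ferromagnetic Ising model with additional nearest-neighbour couplings $\frac12\ln\coth\varepsilon$. Its expectations converge to those of the single-spin model by dominated convergence. The GHS inequality~\cite{GHS70} states that truncated two-point functions decrease in $h\geq0$. It implies
\begin{equation}\label{eq:GHS}
\langle\xi(0)\xi(t)\rangle^\T_{K,h}\leq\langle\xi(0)\xi(t)\rangle^\T_{K,0}+\big(\langle\xi(0)\rangle^\T_{K,h}\big)^2,\qquad\big|\langle\xi(0)\rangle^\T_{K,h}\big|\leq|h|\int_\T\langle\xi(0)\xi(t)\rangle^\T_{K,0}\,dt .
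\end{equation}

For a finite ferromagnet with couplings $j_{uv}$ and no field, abbreviate $\langle uv\rangle=\langle\sigma_u\sigma_v\rangle$. The Gaussian inequality of Lebowitz and Newman~\cite{Leb74,New75} reads
\begin{equation}\label{eq:Gauss}
0\leq\langle\sigma_u\sigma_v;\sigma_A\rangle\leq\sum_{a\in A}\langle ua\rangle\langle\sigma_v\sigma_{A\setminus\{a\}}\rangle .
\end{equation}
The Simon-Lieb inequality, in the form of~\cite[Lemma~2.7]{DCT16}, states that for $o\in S$,
\begin{equation}\label{eq:SL}
\langle oz\rangle\leq\langle oz\rangle_S+\sum_{u\in S,\,v\notin S}\langle ou\rangle_S\tanh(j_{uv})\langle vz\rangle .
\end{equation}
Here $\langle\cdot\rangle_S$ is the model restricted to $S$, and the first term is zero if $z\notin S$. The case $z\in S$ follows from the case $z\notin S$ by attaching to $z$ a new vertex outside $S$.

Finally, we need the Aizenman-Graham inequality~\cite{AG83} in the form
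\begin{equation}\label{eq:AGdisc}
\langle13\rangle\langle24\rangle+\langle14\rangle\langle23\rangle-\langle12;34\rangle\leq2\langle12\rangle\langle23\rangle\langle24\rangle+2\sum_{u,v}\tanh(j_{uv})\langle12;uv\rangle\langle v3\rangle\langle v4\rangle .
\end{equation}
A version for the quantum Ising model appears in~\cite{Bjo13}. Since the hyperbolic tangent matters for the continuum limit, we recall the derivation from random currents~\cite{Aiz82}.

Let $P[A,A';E]$ be the weight of pairs of currents with sources $A,A'$ whose sum lies in $E$, divided by the square of the partition function. By the switching lemma, the left side of~\eqref{eq:AGdisc} equals $2P[13,24;1\leftrightarrow2]$. Conditioning on the cluster $\mathcal C_1$ of the vertex $1$ turns this into
\[
2\sum_{C}P[13,\emptyset;\mathcal C_1=C]\,\big(\langle24\rangle-\langle24\rangle_{C^c}\big).
\]
The terms with $2\in C$ sum to $2\langle12\rangle\langle23\rangle\langle24\rangle$. To the others we apply~\eqref{eq:SL} with $S=C^c$. The coefficient of $2\tanh(j_{uv})\langle v4\rangle$ is then at most
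\[
P[132u,\emptyset;\,1\leftrightarrow v\leftrightarrow3,\,1\not\leftrightarrow2]\leq P[12uv,v3;\,1\not\leftrightarrow2,\,v\not\leftrightarrow2]\leq\langle v3\rangle\,P[12uv,\emptyset;1\not\leftrightarrow2]=\langle v3\rangle\langle12;uv\rangle .
\]
The first and last steps use the switching lemma. The middle one follows from Griffiths' inequality after conditioning on the cluster of $2$.

\subsection{Proof of Proposition~\ref{prop:single}}

\begin{proof}
1.~For $S=[-L,L]$, the sum $\sum\langle ou\rangle_S\tanh(j_{uv})$ in~\eqref{eq:SL} converges to $\varphi_K(L)$. The two nearest-neighbour bonds at the boundary produce the first term in~\eqref{eq:phi}. If $\varphi_K(L)<1$, we integrate~\eqref{eq:SL} over $z$ in a finite interval and maximise over the base point. This gives $\chi_K\leq2L/(1-\varphi_K(L))$.

Conversely, $\cG_K$ is $2$-Lipschitz, because $|\cG_K(t)-\cG_K(s)|\leq1-\cG_K(t-s)\leq2|t-s|$. If it is integrable, it thus tends to zero, and $\varphi_K(L)\to0$ by dominated convergence. Openness and local boundedness follow since $\varphi_K(L)$ is $L^1$-continuous in $K$. For compactly supported $K$, iterating~\eqref{eq:SL} gives exponential decay.

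2.~For $4L<\beta_n$, the same inequality on the torus bounds the integral by $2L/(1-\varphi_{K_n}(L))$, provided $\varphi_{K_n}(L)<1$. It also places the two-point function between $\cG_{K_n,L}(t)$ and $\cG_{K_n,L}(t)+\varphi_{K_n}(L)$. Let $n\to\infty$ and then $L\to\infty$.

3.~The bound~\eqref{eq:Leb} is~\eqref{eq:Gauss} with $|A|=2$. The identity~\eqref{eq:diff} follows by differentiating in a finite interval and using dominated convergence. By~\eqref{eq:Gauss}, the two- and four-point functions are locally Lipschitz in $K\in L^1$, and $K\mapsto\cG_K$ is locally Lipschitz from $L^1$ to $L^1$. The integrand defining $V_K$ is thus continuous in $K$ and has a majorant that is continuous in $L^1(da)$. This proves the continuity of $V_K$.

4.~We work first on $[-L,L]$ and apply~\eqref{eq:AGdisc} at the times $0,t,a,a+t'$. For neighbouring cells, $\sigma_u\sigma_v$ is one minus twice the indicator of a flip, and each bond occurs in two orientations. In the limit $\varepsilon\to0$, these bonds hence contribute at most
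\[
-8\int\big\langle\xi(0)\xi(t);\mathsf N(dv)\big\rangle_{K,L}\,\cG_K(a-v)\,\cG_K(a+t'-v),
\]
where $\mathsf N$ counts the jumps and the covariance is a non-positive measure. After integration over $a$, the right side of~\eqref{eq:AGdisc} is therefore at most $B_K(t')\,[2\cG_K(t)+4v_L(t)+8n_L(t)]$, with
\[
v_L(t)\coloneqq\frac12\iint K(u-v)\langle\xi(0)\xi(t);\xi(u)\xi(v)\rangle_{K,L}\,du\,dv,\qquad n_L(t)\coloneqq-\big\langle\xi(0)\xi(t);\mathsf N([-L,L])\big\rangle_{K,L}.
\]

We estimate $n_L$ by scaling. For $\lambda>1$, the path $\xi(\lambda\,\cdot)$ is a single-spin model on $[-L/\lambda,L/\lambda]$ with jump rate $\lambda$ and kernel $\lambda^2K(\lambda\,\cdot)\leq\lambda^2K$. By Griffiths' inequality, $\cG_{K,L}(\lambda t)$ is at most the two-point function at $t$ of the model on $[-L,L]$ with rate $\lambda$ and kernel $\lambda^2K$. Differentiating at $\lambda=1$ gives
\[
t\,\cG_{K,L}'(t)\leq2v_L(t)-n_L(t)\qquad\text{for almost all }t .
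\]
As $L\to\infty$, we have $v_L\to V_KK$ by~\eqref{eq:Gauss} and dominated convergence, and $\cG_{K,L}'\to\cG_K'$ weakly. Integrating against a non-negative test function in $t$ and applying Fatou's lemma on the left side proves~\eqref{eq:AG}.
\end{proof}

\section{Product states for $p\geq5$}\label{app:energy}

\begin{lemma}\label{lem:product}
If $p\geq5$, then $\liminf_Ne_N(J)\geq1.144\,J\sqrt{\zeta(a)}+\sqrt{1-a}$ for all $a\in(0,1]$.
\end{lemma}

\begin{proof}
For $\sigma\in\{-1,1\}^N$, the product state with $\langle S_j^z\rangle=\sqrt a\,\sigma_j$ and $\langle S_j^x\rangle=\sqrt{1-a}$ has energy $-JU(\sqrt a\,\sigma)-N\sqrt{1-a}$. The Gaussian process $X_\sigma\coloneqq U(\sqrt a\,\sigma)/\sqrt{\zeta(a)}$ has variance $N+O(1)$. At overlap $R$, its covariance is at most $N|R|^5+O(1)$.

We use the second-moment method for the number of $\sigma$ with $X_\sigma\geq EN$. Its mean is at least $cN^{-1/2}2^Ne^{-NE^2/2}$. There are at most $4^Ne^{-NI(R)}$ pairs with overlap $R$, where
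\[
I(R)\coloneqq\tfrac{1+R}2\ln(1+R)+\tfrac{1-R}2\ln(1-R)=\sum_{k\geq1}\frac{R^{2k}}{2k(2k-1)} .
\]
Each such pair contributes at most $C\exp(-NE^2/(1+|R|^5))$. So the second moment is at most $CN^2$ times the squared mean, provided that
\[
E^2\leq f(R)\coloneqq I(R)\,(1+R^{-5})\qquad\text{for all }R\in(0,1].
\]
In that case, Gaussian concentration gives $\E\max_\sigma X_\sigma\geq EN-o(N)$.

The series shows that $f$ is convex. Its values at $0.92$, $0.94$ and $0.96$ are $1.3221$, $1.3193$ and $1.3250$, up to errors below $10^{-4}$. By convexity, $f>1.31>1.144^2$ on $(0,1]$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:energy}]
Let $s\coloneqq\sqrt\Lambda<0.56$. For $k\geq5$ one has $1/k\leq0.358\sqrt{\lambda_k}$, so $\sum_kc_k/k\leq0.358\,s$ by concavity. After division by $J_-$, the right side of~\eqref{eq:energy} is therefore
\[
1.88\,s+\frac1{1.88\,s\,m}\sum_k\frac{c_k}k\leq1.88\,s+0.1465 .
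\]
If $s\leq0.53$, this is less than $1.144$, and Lemma~\ref{lem:product} with $a=1$ gives the claim.

If $s\geq0.53$, we take $a=0.96$. The function $k\mapsto0.96^k/\lambda_k$ is log-concave and exceeds $2.6$ at $k=5$ and $k=80$. For $k>80$ one has $2.6\lambda_k\leq0.034$. Hence $\zeta(0.96)\geq2.6s^2-0.034$. By Lemma~\ref{lem:product}, it remains to check that
\[
1.144\sqrt{2.6s^2-0.034}>0.8\cdot1.88\,s+0.1465\qquad\text{for }s\in[0.53,0.56].
\]
The left side is concave in $s$. At the two end points it exceeds $0.954$ and $1.011$, while the right side is below $0.944$ and $0.989$.
\end{proof}

\end{document}
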